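\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Sim}{\mathcal{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\pen}[1]{\langle\delta,#1\rangle}

\title{Subtracting the Drift: Exact Error Bounds for Dynamic Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic transfer learning predicts the labels of an evolving, unlabeled target task from an evolving, labeled source task. The error bound of Wu and He charges for the drift of both tasks and grows with the number of time stamps. We ask what the best bound is when the meta-pairs of tasks share one transfer mechanism: an unknown Markov kernel, possibly noisy and far from the identity. We determine it exactly. On every instance, the minimax target error is the infimum, over convex scoring functions, of a source margin loss plus the drift of the source \emph{minus} the drift of the target. Neither target labels nor a source--target discrepancy enter the formula. Under a non-atomicity condition, we also obtain exact formulas for the minimax excess error and for the error of recovering the labeled target distribution. All three formulas extend to approximately shared mechanisms, and the first yields a training objective with a finite-sample guarantee. Earlier results for shared mechanisms gave sufficient conditions that require an invertible map or a linear relation among the tasks.
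\end{abstract}

\section{Introduction}
Transfer learning uses a labeled source task to build a classifier for an unlabeled target task~\cite{bendavid}. In many applications both tasks change over time. Think of catalog photographs of clothes as the source and customer photographs as the target. The two kinds of images look very different, yet they follow the same fashion trend.

Wu and He~\cite{wuhe} formalized this setting as dynamic transfer learning. Their error bound over $N$ time stamps has a term proportional to $N$ times the largest divergence between neighboring tasks, and a similar term that depends on the unknown target labels. Their algorithm, {\tt L2E}, organizes the tasks into meta-pairs. Its objective adds the divergences between consecutive source tasks to those between consecutive target tasks, and minimizes the total. Drift is thus treated purely as a cost.

Meta-learning over pairs of tasks presumes that the pairs have something in common, but the bound makes no use of this. We therefore ask:
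\begin{quote}
\emph{If all meta-pairs share the same unknown transfer mechanism, what is the best possible error bound, and how do the two drifts enter it?}
\end{quote}
We model the mechanism as an arbitrary Markov kernel that changes the input and keeps the label. With a single pair, this assumption guarantees nothing beyond the best constant prediction. With several pairs, the answer is
\[
\text{minimax target error}=\inf\big\{\text{source margin loss}+\text{source drift}-\text{target drift}\big\}.
\]
The infimum is over piecewise linear convex scores, and each score determines the divergence in which drift is measured. To see why the drifts are subtracted, regard the time stamp as a label that both tasks provide for free. Drift measures how much an input reveals about its time stamp. The difference of the two drifts is what the kernel has destroyed, and this limits how much it can have mixed the classes.

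Our contributions are the following.
\begin{itemize}
\item We determine the minimax target error of every instance, for any finite label set and bounded loss (Theorem~\ref{thm:error}).
\item For binary labels, we determine the minimax excess error and the minimax error of recovering the labeled target task (Theorems~\ref{thm:excess} and~\ref{thm:radius}). The latter gives a necessary and sufficient condition for identifiability.
\item We derive an objective that trains the target model to \emph{predict} the time stamp, with a finite-sample guarantee (Theorem~\ref{thm:sample}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} states the problem. Section~\ref{sec:framework} presents the bounds and the objective. Section~\ref{sec:cases} solves three examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}
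\subsection{Transfer Learning on Evolving Tasks}
The general bounds for a chain of tasks grow with its length, exponentially in~\cite{kumar} and linearly in~\cite{wuhe,he}. Saberi et al.~\cite{saberi} remove this growth when the steps are small and the tasks lie in a family compatible with the hypothesis class. Our assumption is of a different kind. It neither implies nor follows from the assumption that neighboring tasks are close.

\subsection{Learning a Shared Mechanism}
Gulrajani and Hashimoto~\cite{gulrajani} study the identifiability of linear domain maps and the uncertainty that remains without it. The closest works use several pairs of distributions. Shrestha and Fu~\cite{shrestha} identify a continuous invertible map from sufficiently diverse pairs, and give an approximate version for Lipschitz maps. Botvinick-Greenhouse and Yang~\cite{botvinick} use density ratios to identify a diffeomorphism of a compact $d$-manifold from more than $2d+1$ generic pairs, and also treat pairs along one orbit. These are sufficient conditions for invertible, noiseless mechanisms.

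A second line of work uses linear relations among distributions, to learn from label proportions~\cite{quadrianto} or to extrapolate in time~\cite{lampert}. Corollary~\ref{cor:extremes} shows that density ratios and linear relations correspond to the two extreme cases of one formula. Predicting a time or domain index to obtain useful features is an idea from~\cite{hyvarinen,roberts}. Taking the worst case over all joint laws compatible with observed marginals is standard in partial identification~\cite{cross}.

\subsection{Comparison of Experiments}
The theory of Blackwell and Le Cam~\cite{blackwell,lecam,torgersen} uses convex functions to decide \emph{whether} some kernel maps one family of distributions to another. We determine how much such kernels can disagree about a label. Our duality lemma follows their minimax argument and is a relative of the duality for martingale optimal transport~\cite{beiglbock}. The upper bound of Theorem~\ref{thm:radius} is in the spirit of Korovkin-type theorems for positive operators~\cite{shisha,berens}. We are not aware of the three minimax formulas in this literature.

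\section{Problem Setting}\label{sec:setting}
Let $\X^s$ and $\X^t$ be standard Borel input spaces, $\Y$ a finite label set, and $\mathcal{L}:\Y\times\Y\to[0,1]$ a loss. A task $\D$ is a distribution of labeled inputs, and $\epsilon_\D(h)=\mathbb{E}_\D[\mathcal{L}(h(x),y)]$ is the error of a Borel classifier $h$. We write $\|\cdot\|$ for the total variation norm, so the $L^1$-divergence is $d_1(\lambda,\lambda')=\|\lambda-\lambda'\|$. A Markov kernel $Q$ from $\X^s$ to $\X^t$ sends a measure $\lambda$ to $Q\lambda=\int Q(x,\cdot)\lambda(dx)$. The task $Q\D$ is obtained by passing the input through $Q$ and keeping the label.

\begin{definition}\label{def:problem} ({\bf Transfer with a Shared Kernel})
The learner is given $k$ meta-pairs of input distributions $(\mu^s_j,\mu^t_j)$, tolerances $\delta_1,\dots,\delta_k\ge0$, and a labeled source task $\D$ with input distribution $\mu^s_k$. It must predict on $Q\D$, where $Q$ is an unknown member of
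\[
\K=\big\{Q:\ \tfrac12\|Q\mu_j^s-\mu_j^t\|\le\delta_j\ \text{ for } j=1,\dots,k\big\}.
\]
We assume throughout that $\K$ is nonempty.
\end{definition}

The case $\delta=0$ is exact sharing. Labels for the other source tasks would not constrain $Q$. If a pair is labeled on both sides, its class-conditional distributions can be listed as further pairs. The dynamic tasks $\{\D^s_j\}_{j=1}^N$ and $\{\D^t_j\}_{j=1}^{N+1}$ of~\cite{wuhe} fit this definition in two ways, each with $k=N$.

\paragraph{Common trend.} Suppose $\D^t_j=Q\D^s_j$ for $j\le N$, as in the clothing example. We take $\D=\D^s_N$. Passing from $\D^t_N$ to the newest task adds at most $\frac12\|\D^t_{N+1}-\D^t_N\|$ to the error. If instead the target lags by one stamp, so that $\D^t_{j+1}=Q\D^s_j$, the newest task is $Q\D$ itself.

\paragraph{Steady evolution.} The meta-pairs of {\tt L2E} are the links of the chain $\D^s_N,\dots,\D^s_1,\D^t_1,\dots,\D^t_{N+1}$. Suppose one kernel $K$ drives every link. Then $Q=K^{N+1}$ maps the first $N$ tasks to the last $N$, and it maps $\D=\D^s_1$ to the newest task. Our upper bounds apply here. Our lower bounds concern learners that do not use the further fact that $Q$ is a power of $K$.

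\section{The Proposed Framework}\label{sec:framework}
\subsection{Error Bounds}
For a family $\mu=(\mu_1,\dots,\mu_k)$, put $m=\sum_j\mu_j$ and $\pi_j=d\mu_j/dm$. The vector $\pi(x)$ lies in the probability simplex $\Sim\subset\mathbb{R}^k$. It is the posterior of a uniformly chosen time stamp, that is, the output of an ideal domain discriminator. We fix Borel versions $\pi^s,\pi^t$ for the two families, and write $m^s,m^t$ accordingly.

\begin{definition} ({\bf Drift Divergence}~\cite{gyorfi})
Let $\Cone$ be the cone of functions $F(v)=\max_{a\in A}a\cdot v$, where $A\subset[0,\infty)^k$ is finite and nonempty. For $F\in\Cone$, let $F(\mu)$ be the measure $F(\pi)\,m$, and set
\[
d_F(\mu)=\|F(\mu)\|-F(1,\dots,1).
\]
\end{definition}
This quantity is nonnegative, and it vanishes when $\mu_1=\dots=\mu_k$. For $k=2$ and $F(v)=2\max\{v_1,v_2\}$ it equals $d_1(\mu_1,\mu_2)$. With $e_j$ the $j$th unit vector, we abbreviate
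\[
\Delta_F=d_F(\mu^s)-d_F(\mu^t),\qquad \pen{F}=\sum_{j=1}^k\delta_jF(e_j).
\]
Let $c_y(x)=\pi^s_k(x)\,\mathbb{E}_\D[\mathcal{L}(y,Y)\mid x]$ be the cost of predicting $y$ at a source input. Then $\epsilon_\D(h)=\int c_{h(x)}(x)\,dm^s$.

\begin{definition} ({\bf Scorer})
A scorer is a family $\bF=(F_y)_{y\in I}$ in $\Cone$, indexed by a nonempty set $I\subseteq\Y$. Its envelope is $F=\max_yF_y$. Its target classifier is $h_\bF(x)=\arg\max_yF_y(\pi^t(x))$, with ties broken in a fixed order. Its source margin loss is
\[
\epsilon^s(\bF)=\int\max_{y\in I}\big\{c_y+F_y(\pi^s)-F(\pi^s)\big\}\,dm^s .
\]
\end{definition}
This is a structured ramp loss~\cite{mcallester}. It is at least the source error of $\arg\max_yF_y(\pi^s)$, and it also charges for worse labels whose scores come close to the maximum.

\begin{theorem}\label{thm:error}
For every instance of Definition~\ref{def:problem},
\begin{equation}\label{eq:main}
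\inf_h\sup_{Q\in\K}\epsilon_{Q\D}(h)=\inf_{\bF}\Big\{\epsilon^s(\bF)+d_F(\mu^s)-d_F(\mu^t)+\pen{F}\Big\}.
\end{equation}
For each scorer $\bF$, the expression in braces bounds $\epsilon_{Q\D}(h_\bF)$ for all $Q\in\K$.
\end{theorem}

Every term on the right is determined by the labeled source and the unlabeled target. Source inputs are never compared with target inputs, so the two spaces may be unrelated. Passing the target through a representation can only decrease $d_F(\mu^t)$. If the representation is invariant over time, its marginals are consistent with a kernel that ignores the input, and they guarantee nothing beyond a constant prediction.

The subtraction also appears for the Jensen--Shannon divergence, which is the default choice in {\tt L2E}. Let $\JS(\mu)=\frac1k\sum_j\mathrm{KL}(\mu_j\,\|\,m/k)$.

\begin{proposition}\label{prop:js}
Let $\delta=0$ and $r>0$, and let $g:\Sim\to\Y$ be Borel. For the 0--1 loss and every $Q\in\K$,
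\[
\epsilon_{Q\D}(g\circ\pi^t)\le\Pr_\D\big[\exists q\in\Sim:\ \|q-\pi^s(x)\|_1<r,\ g(q)\ne y\big]+\frac{2k}{r^2}\big(\JS(\mu^s)-\JS(\mu^t)\big).
\]
\end{proposition}

A noisy kernel can make the target hard even for a learner who has its labels. The next two theorems isolate the cost of not having them. For the rest of this subsection, take $\Y=\{-1,+1\}$ and the 0--1 loss. Define the signed label measure $\nu=\D(\cdot,+1)-\D(\cdot,-1)$ and its density $f=d\nu/dm^s$. Then $\epsilon_{Q\D}(h)=\frac12(1-\int h\,dQ\nu)$. Let $\epsilon^*_{Q\D}$ denote the Bayes error.

\begin{definition} ({\bf Diffuse Target})
The target is diffuse if almost every conditional distribution of $m^t$ given $\pi^t$ is atomless.
\end{definition}
This holds if the input has an independent continuous noise coordinate whose law is the same at all stamps. It also holds for positive real-analytic densities on $\mathbb{R}^d$ with $d\ge k$, since off a null set $\pi^t$ then has locally constant rank less than $d$. Only the lower bounds use this condition.

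\begin{theorem}\label{thm:excess}
If the target is diffuse, then
\begin{align*}
\inf_h\sup_{Q\in\K}\big(\epsilon_{Q\D}(h)-\epsilon^*_{Q\D}\big)=\inf_{\bF,\,G\in\Cone}\Big\{&\int\max\Big(G(\pi^s),\ \max_{y\in I}\big(F_y(\pi^s)-yf\big)\Big)\,dm^s\\
&-\int\min(F,G)(\pi^t)\,dm^t+\pen{\max(F,G)}\Big\}.
\end{align*}
For any target, the expression in braces bounds the excess error of $h_\bF$ for all $Q\in\K$.
\end{theorem}

One may want the whole measure $Q\nu$, which determines the target error of every classifier. For $F,G\in\Cone$ define
\begin{equation}\label{eq:rho}
B(F,G)=\big\|\nu-F(\mu^s)+G(\mu^s)\big\|+\Delta_F+\Delta_G+2\pen{\max(F,G)},\qquad \rho=\inf_{F,G\in\Cone}B(F,G).
\end{equation}

\begin{theorem}\label{thm:radius}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The estimate $\hat\nu=F(\mu^t)-G(\mu^t)$ satisfies $\|Q\nu-\hat\nu\|\le B(F,G)$ for all $Q\in\K$. Hence it predicts the target error of every classifier to within $B(F,G)/2$, and its sign has excess error at most $B(F,G)$.
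\item If the target is diffuse, there is a classifier whose target errors under two kernels in $\K$ differ by $\rho$. Consequently,
\[
\inf_{\hat\nu}\sup_{Q\in\K}\|Q\nu-\hat\nu\|=\rho .
\]
In particular, for $\delta=0$ the task $Q\D$ is identifiable if and only if $\rho=0$.
\end{enumerate}
\end{theorem}

An optimal method thus fits the source labels by a difference of two convex functions of the discriminator output, and pays for the drift that each function loses. Problem~\eqref{eq:rho} is convex. Its extreme cases are as follows.

\begin{corollary}\label{cor:extremes}
Let $\delta=0$.
\begin{enumerate}[label=(\alph*),nosep]
\item {\bf No loss of drift.} Suppose $\JS(\mu^s)=\JS(\mu^t)$. Then the minimax error~\eqref{eq:main} is $\inf_g\epsilon_\D(g\circ\pi^s)$, and $\rho$ is the $L^1(m^s)$ distance from $f$ to the Borel functions of $\pi^s$.
\item {\bf Uniform noise.} Suppose some $Q\in\K$ satisfies $Q(x,\cdot)\ge\kappa\zeta$ for all $x$, where $\kappa>0$ and $\zeta$ is a probability measure. Let $\ell=\min_{a\in\mathbb{R}^k}\|\nu-\sum_ja_j\mu^s_j\|$. Then $\kappa\ell\le\rho\le\ell$. The upper bound needs no assumption on $Q$.
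\end{enumerate}
\end{corollary}
When no drift is lost, every function of the density ratios transfers exactly. For a diffuse target, any amount of uniform noise confines exact transfer to the linear span of the marginals.

\subsection{Learning Objective}
We return to general $\Y$ and $\mathcal{L}$. A model $\theta$ is a Borel map $x\mapsto(a_\theta(x),h_\theta(x))\in[0,\infty)^k\times\Y$ on target inputs, with finite range $P_\theta$. It predicts the label $h_\theta(x)$, and it earns the reward $a_\theta(x)_j$ when the true time stamp is $j$. The population objective is
\begin{equation}\label{eq:objective}
J(\theta)=\int\max_{(a,y)\in P_\theta}\{c_y+a\cdot\pi^s\}\,dm^s-\sum_{j=1}^k\mathbb{E}_{\mu^t_j}[a_\theta(x)_j]+\sum_{j=1}^k\delta_j\max_{(a,y)\in P_\theta}a_j .
\end{equation}
It does not involve the target posterior $\pi^t$.

Training has two stages. First, use separate source data to fit estimates $\hat\pi(x)\in\Sim$ and $\hat c(x)\in[0,1]^\Y$, with error $e=\int(\|\hat\pi-\pi^s\|_1+\|\hat c-c\|_\infty)\,dm^s$. Put
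\[
u_\theta(x)=\max_{(a,y)\in P_\theta}\{\hat c_y(x)+a\cdot\hat\pi(x)\},\qquad v_\theta(x,j)=a_\theta(x)_j .
\]
Second, draw $n$ independent inputs on each side, each at a uniformly random stamp. Form $\hat J$ by replacing the first two terms of~\eqref{eq:objective} with $k$ times the sample means of $u_\theta$ and $v_\theta$, and minimize it. Below, $\Re_n(u)=\mathbb{E}\sup_\theta\frac1n\sum_i\sigma_iu_\theta(x_i)$ is the Rademacher complexity, and $\Re_n(v)$ is defined likewise.

\begin{theorem}\label{thm:sample}
The infimum of $J$ over all models equals the minimax error~\eqref{eq:main}. Let $\Theta$ be a countable class of models with rewards in $[0,L]$, where $L\ge1$, and set
\[
\omega=Le+2k\big(\Re_n(u)+\Re_n(v)\big)+k(2L+1)\sqrt{\frac{\log(4/\eta)}{2n}} .
\]
With probability at least $1-\eta$, for all $\theta\in\Theta$ and all $Q\in\K$,
\[
\epsilon_{Q\D}(h_\theta)\le\hat J(\theta)+\omega\le J(\theta)+2\omega .
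\]
In particular, a minimizer of $\hat J$ has target error at most $\inf_\Theta J+2\omega$.
\end{theorem}

\section{Case Studies}\label{sec:cases}
We solve three instances in closed form, all with $\delta=0$.

\paragraph{Turnover.} Let $P_0,P_1,P_2$ be mutually singular distributions and let $0<p\le\frac12$. Put $\mu^s_j=(1-p)P_0+pP_j$ for $j=1,2$, so that a fraction $p$ of the items is replaced. At the second stamp, old items have label $+1$ and new items have label $-1$. Then, for every diffuse target,
\begin{equation}\label{eq:turnover}
\rho=d_1(\mu^s_1,\mu^s_2)-d_1(\mu^t_1,\mu^t_2).
\end{equation}
The exact error is the difference of the two consecutive divergences that {\tt L2E} would add. Appendix~\ref{app:turnover} gives the calculation.

\paragraph{A sliding source.} Divide a circle into $N=2w-1$ equal cells, where $w\ge2$. Let $\mu^s_j$ be uniform on the arc $A_j$ formed by the $w$ cells starting at cell $j$, for $j=1,\dots,N$. Suppose the labels of $\D$ are deterministic and change sign at $b$ points inside $A_N$. Then for \emph{every} kernel $Q$,
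\[
\rho\le\frac{2b}{N+1},
\]
with equality when the $b$ points are midpoints of distinct cells. Indeed, $\sum_j1_{A_j}=w$, and $1_{A_j}+1_{A_{j+w}}-1$ is the indicator of cell $j$. So the marginals span all densities that are constant on cells. A cell containing a sign change contributes at most $1/w$ to the distance from $\nu$ to this span, and exactly $1/w$ in the midpoint case. Conversely, $F(\mu^s)-G(\mu^s)$ always lies in the span, and $\Delta_F,\Delta_G\ge0$.

The excess error therefore decreases like $1/N$, however noisy the kernel is. In contrast, $N\,d_1(\mu^s_1,\mu^s_2)=2N/w\ge3$, which makes the $L^1$ bound of~\cite{wuhe} vacuous.

\paragraph{Steady rotation.} Let the $i$th task in the chain of {\tt L2E} have density proportional to $\exp\cos(x-i\vartheta)$ on the circle, where $0<\vartheta<\pi$. Let its label be $g(x-i\vartheta)$ for a Borel function $g$. Rotation preserves $\JS$. For $N\ge3$, two consecutive log density ratios determine $(\cos x,\sin x)$, because three distinct points on a circle are not collinear. Thus $\pi^s$ is injective. By Corollary~\ref{cor:extremes}(a), the minimax error on the newest task is zero for every $N\ge3$, while the $L^1$ bound of~\cite{wuhe} grows linearly in $N$.

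\section{Conclusion}\label{sec:conclusion}
When meta-pairs share a transfer mechanism, drift supplies supervision, and the price of transfer is the drift lost between source and target. We computed this price exactly for three notions of error. The shared kernel remains an assumption: unlabeled data can test only its consequences for the marginals. Our finite-sample bound depends on the accuracy of the source estimates, and we have not evaluated the objective experimentally. For steady evolution over many noisy steps, the exact minimax error remains open.

\appendix
\section{Appendices}
\subsection{Two Lemmas}
In this subsection, $I$ is any finite set and $c_y:\X^s\to[-1,1]$, $y\in I$, are any Borel functions. For a kernel $Q$, a Borel map $\phi:\X^t\to I$, and a family $\bF=(F_y)_{y\in I}$ in $\Cone$ with envelope $F$, define
\begin{align*}
V(Q,\phi)&=\sum_{y\in I}\int Q(x,\phi^{-1}(y))\,c_y(x)\,m^s(dx),\\
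U(\bF,\phi)&=\int\max_{y\in I}\{c_y+F_y(\pi^s)\}\,dm^s-\int F_{\phi(x)}(\pi^t(x))\,m^t(dx)+\pen{F}.
\end{align*}

\begin{lemma}\label{lem:upper}
Let $Q\in\K$ and $\xi_j=(\mu^t_j-Q\mu^s_j)_+$, so that $\|\xi_j\|\le\delta_j$. For every $G\in\Cone$ we have the inequality of measures
\begin{equation}\label{eq:jensen}
G(\mu^t)\le Q\,G(\mu^s)+\sum_jG(e_j)\,\xi_j .
\end{equation}
Moreover, $V(Q,\phi)\le U(\bF,\phi)$ for all $\bF$ and $\phi$.
\end{lemma}
\begin{proof}
Write $G(v)=\max_{a\in A}a\cdot v$. Each $a\in A$ satisfies $0\le a_j\le G(e_j)$ and $a\cdot\mu^s\le G(\mu^s)$. Therefore
\[
a\cdot\mu^t\le Q(a\cdot\mu^s)+\sum_ja_j\xi_j\le Q\,G(\mu^s)+\sum_jG(e_j)\xi_j .
\]
Since $G(\mu^t)$ is the least upper bound of the measures $a\cdot\mu^t$, this proves~\eqref{eq:jensen}.

Put $w_y(x)=Q(x,\phi^{-1}(y))$. Evaluate~\eqref{eq:jensen} for $G=F_y$ on the set $\phi^{-1}(y)$, use $F_y(e_j)\le F(e_j)$, and sum over $y$. This gives
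\[
\int F_\phi(\pi^t)\,dm^t\le\sum_y\int w_yF_y(\pi^s)\,dm^s+\pen{F}.
\]
Add $V(Q,\phi)=\sum_y\int w_yc_y\,dm^s$ to both sides. As the $w_y$ are nonnegative and sum to one, the claim follows.
\end{proof}

For $\phi$ as above, let $\beta_\phi$ be the image of $m^t$ under $x\mapsto(\pi^t(x),\phi(x))$. It is a measure of mass $k$ on the compact space $Z^t=\Sim\times I$.

\begin{lemma}\label{lem:dual}
Let $\Phi$ be a nonempty family of Borel maps from $\X^t$ onto $I$. Suppose $\mathcal{B}=\{\beta_\phi:\phi\in\Phi\}$ is convex and weakly compact. Then
\[
\max_{Q\in\K,\ \phi\in\Phi}V(Q,\phi)=\inf_\bF\sup_{\phi\in\Phi}U(\bF,\phi).
\]
\end{lemma}
\begin{proof}
Call the right side $W$. Lemma~\ref{lem:upper} gives $V(Q,\phi)\le W$, so $W$ is finite. We construct $Q\in\K$ and $\phi\in\Phi$ with $V(Q,\phi)\ge W$.

\emph{Step 1: a compact game.} Let $Z^s=\Sim\times[-1,1]^I$ and $z(x)=(\pi^s(x),c(x))$, and let $\alpha$ be the image of $m^s$ under $z$. Let $\Gamma$ be the set of nonnegative measures on $Z^s\times Z^t$ with first marginal $\alpha$. It is convex and weakly compact. Let $\mathcal{M}$ be the convex cone of pairs $(a,L)$, where $L\in[0,\infty)^k$ and $a:Z^t\to\prod_j[0,L_j]$ is continuous. Writing points of $Z^s$ as $(p,c)$ and points of $Z^t$ as $(q,y)$, define
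\[
\Lambda(\gamma,\beta;a,L)=\int\big(c_y+a(q,y)\cdot p\big)\,d\gamma-\int a(q,y)\cdot q\,d\beta+\delta\cdot L .
\]
Fan's minimax theorem~\cite{fan} applies to a function on a product of two convex sets that is affine in each argument, provided the first set is compact Hausdorff and the function is continuous in the first argument. It gives
\begin{equation}\label{eq:minimax}
\max_{\Gamma\times\mathcal{B}}\ \inf_{\mathcal{M}}\ \Lambda=\inf_{\mathcal{M}}\ \max_{\Gamma\times\mathcal{B}}\ \Lambda .
\end{equation}

\emph{Step 2: the value is at least $W$.} Fix $(a,L)\in\mathcal{M}$ and $\varepsilon>0$. By uniform continuity, there is a finite set $\mathcal{N}\subset\Sim$ such that every $a(q,y)$ is within $\varepsilon$, in each coordinate, of some $a(q',y)$ with $q'\in\mathcal{N}$. Put $F_y(v)=\max_{q'\in\mathcal{N}}a(q',y)\cdot v$. Then
\[
F_y\in\Cone,\qquad F(e_j)\le L_j,\qquad a(q,y)\cdot q\le F_y(q)+\varepsilon .
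\]
Let $\gamma\in\Gamma$ send each $(p,c)$ to the first point of $\mathcal{N}\times I$ that maximizes $c_y+a(q,y)\cdot p$. For every $\phi\in\Phi$ we obtain $\Lambda(\gamma,\beta_\phi;a,L)\ge U(\bF,\phi)-k\varepsilon$. Taking the supremum over $\phi$ and letting $\varepsilon\to0$ shows that the value~\eqref{eq:minimax} is at least $W$.

\emph{Step 3: a feasible coupling.} Choose $(\gamma,\beta)$ attaining the left side of~\eqref{eq:minimax}, and $\phi\in\Phi$ with $\beta=\beta_\phi$. Taking $(a,L)=0$ shows that $\int c_y\,d\gamma\ge W$. The part of $\Lambda$ that is linear in $(a,L)$ is bounded below on the cone $\mathcal{M}$, so it is nonnegative there. Let $b_j$ be the second marginal of $p_j\gamma$. Taking $L=e_j$ gives $\int\psi\,d(q_j\beta-b_j)\le\delta_j$ for every continuous $\psi:Z^t\to[0,1]$. Hence
\begin{equation}\label{eq:feasible}
\|(q_j\beta-b_j)_+\|\le\delta_j .
\end{equation}

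\emph{Step 4: the kernel.} Disintegrate $\gamma(dz,\cdot)=\alpha(dz)M(z,\cdot)$. Let $R((q,y),\cdot)$ be the conditional distribution of $m^t$ given $(\pi^t,\phi)=(q,y)$. Since $\phi$ is onto, we can modify $R$ on a $\beta$-null set so that $R((q,y),\phi^{-1}(y))=1$ for \emph{every} $(q,y)$.

Let $Q$ apply $z$, then $M$, then $R$. Because $\mu_j=\pi_jm$ on each side, we have $Q\mu^s_j=Rb_j$ and $\mu^t_j=R(q_j\beta)$. Thus $(\mu^t_j-Q\mu^s_j)_+\le R\big((q_j\beta-b_j)_+\big)$. Both $\mu^t_j$ and $Q\mu^s_j$ are probability measures, so~\eqref{eq:feasible} gives $Q\in\K$. Finally, $Q(x,\phi^{-1}(y))=M(z(x),\Sim\times\{y\})$, and therefore $V(Q,\phi)=\int c_y\,d\gamma\ge W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}
\begin{proof}
Use the costs $c_y$ of Section~\ref{sec:framework}, for which $V(Q,h)=\epsilon_{Q\D}(h)$. The expression in braces in~\eqref{eq:main} is $U(\bF,h_\bF)$, so Lemma~\ref{lem:upper} gives the upper bound.

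Conversely, fix a classifier $h$ and let $I$ be its range. Lemma~\ref{lem:dual} with $\Phi=\{h\}$ gives $\max_Q\epsilon_{Q\D}(h)=\inf_\bF U(\bF,h)$, where $\bF$ ranges over the scorers indexed by $I$. Since $F_{h(x)}\le F$, we have $U(\bF,h)\ge U(\bF,h_\bF)$, which is at least the right side of~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:js}}
\begin{proof}
Consider the joint measure $\Pi(dx,dx')=m^s(dx)Q(x,dx')$. The second marginal of $\pi^s_j(x)\Pi$ is $Q\mu^s_j=\pi^t_jm^t$. Hence $\int\pi^s_j(x)\log\pi^t_j(x')\,d\Pi=\int\pi^t_j\log\pi^t_j\,dm^t$. Since $k\,\JS(\mu)=k\log k+\sum_j\int\pi_j\log\pi_j\,dm$, it follows that
\begin{equation}\label{eq:kl}
\int\mathrm{KL}\big(\pi^s(x)\,\|\,\pi^t(x')\big)\,d\Pi=k\big(\JS(\mu^s)-\JS(\mu^t)\big).
\end{equation}
By the inequalities of Pinsker and Markov, the event $\|\pi^s(x)-\pi^t(x')\|_1\ge r$ has $\Pi$-measure at most $2/r^2$ times~\eqref{eq:kl}. The same bound holds for its probability when $x\sim\mu^s_k$, because $\mu^s_k\le m^s$. Outside this event, a target mistake provides the witness $q=\pi^t(x')$ for the first term of the bound.
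\end{proof}

\subsection{Proof of Theorem~\ref{thm:excess}}\label{app:excess}
We first record a consequence of diffuseness. For any classifier $h$, almost all conditional distributions of $m^t$ given $(\pi^t,h)$ are still atomless. Identify $\X^t$ with a Borel subset of $[0,1]$, and let $T(x)$ be the conditional distribution function evaluated at $x$. Under $m^t/k$, the variable $T$ is uniform on $[0,1]$ and independent of $(\pi^t,h)$.

\begin{proof}
Let $h$ take values in $I\subseteq\{-1,+1\}$. We use the two lemmas with index set $I\cup\{0\}$, costs $c_0=0$ and $c_y=-yf$, and $F_0=G$. Consider maps with $\phi(x)\in\{0,h(x)\}$. For such a map, $V(Q,\phi)$ is the decrease in error obtained by flipping $h$ on $\{\phi\ne0\}$. So the excess error of $h$ is the maximum of $V(Q,\phi)$ over these maps.

If $h=h_\bF$, then $F_\phi(\pi^t)\ge\min(F,G)(\pi^t)$. Lemma~\ref{lem:upper} now gives the upper bound.

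For the lower bound, fix any $h$ and let $I$ be its range. Let $\Phi$ consist of the maps above that are onto $I\cup\{0\}$. Since $m^t$ is atomless, any of the maps can be made onto by changing at most three values, without changing $\beta_\phi$. We claim that $\mathcal{B}$ consists of all nonnegative measures $\beta$ such that
\[
\beta(\cdot,y)\le\beta_h(\cdot,y)\quad(y\in I),\qquad \beta(\cdot,0)=\sum_{y\in I}(\beta_h-\beta)(\cdot,y).
\]
Every $\beta_\phi$ has this form. Conversely, such a $\beta$ is realized by setting $\phi=h$ where $T<\frac{d\beta}{d\beta_h}(\pi^t,h)$, with the derivative taken on $\Sim\times I$, and $\phi=0$ elsewhere. Hence $\mathcal{B}$ is convex and weakly compact, and Lemma~\ref{lem:dual} applies. Finally,
\[
\inf_{\phi\in\Phi}\int F_\phi(\pi^t)\,dm^t=\int\min(F_h,G)(\pi^t)\,dm^t\le\int\min(F,G)(\pi^t)\,dm^t ,
\]
where $F=\max_{y\in I}F_y$. So the worst-case excess error of $h$ is at least the stated infimum.
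\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}
\begin{proof}
(a) Fix $Q\in\K$ and put $\xi=\sum_j\max(F,G)(e_j)\,\xi_j$, so that $\|\xi\|\le\pen{\max(F,G)}$. By~\eqref{eq:jensen}, the measures
\[
\lambda_F=QF(\mu^s)-F(\mu^t)+\xi,\qquad\lambda_G=QG(\mu^s)-G(\mu^t)+\xi
\]
are nonnegative. Their masses are $\Delta_F+\|\xi\|$ and $\Delta_G+\|\xi\|$. The identity
\[
Q\nu-\hat\nu=Q\big(\nu-F(\mu^s)+G(\mu^s)\big)+\lambda_F-\lambda_G
\]
now gives $\|Q\nu-\hat\nu\|\le B(F,G)$. Therefore $\frac12(1-\int h\,d\hat\nu)$ is within $B(F,G)/2$ of $\epsilon_{Q\D}(h)$ for every $h$.

Let $h$ be the sign of $(F-G)(\pi^t)$, with value $+1$ at zero, and let $E$ be the set where it differs from a Bayes classifier. Since $h\hat\nu\ge0$, its excess error is
\[
-\int_Eh\,dQ\nu\le\int_Eh\,d(\hat\nu-Q\nu)\le B(F,G).
\]

(b) By Appendix~\ref{app:excess}, there is a fair sign $\chi:\X^t\to\{-1,+1\}$ that is independent of $\pi^t$ under $m^t/k$. Apply Lemma~\ref{lem:dual} with $\Phi=\{\chi\}$ and $c_y=yf$, so that $V(Q,\chi)=\int\chi\,dQ\nu$. Write $F_{-1}=2F$ and $F_{+1}=2G$. At each source input,
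\[
\max\{2F(\pi^s)-f,\ 2G(\pi^s)+f\}=(F+G)(\pi^s)+\big|f-F(\pi^s)+G(\pi^s)\big| .
\]
By independence, $\int F_\chi(\pi^t)\,dm^t=\int(F+G)(\pi^t)\,dm^t$. Hence $U(\bF,\chi)=B(F,G)$, and some $Q^+\in\K$ satisfies $\int\chi\,dQ^+\nu=\rho$.

The same argument for $-\chi$ gives $Q^-\in\K$ with $\int\chi\,dQ^-\nu=-\rho$. The errors of the classifier $\chi$ under these two kernels differ by $\rho$. Also $\|Q^+\nu-Q^-\nu\|\ge2\rho$, so every $\hat\nu$ is at distance at least $\rho$ from one of the two measures. When $\delta=0$, the input distribution $\mu^t_k$ of $Q\D$ is known, so $Q\nu$ determines $Q\D$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:extremes}}
\begin{proof}
(a) By~\eqref{eq:kl}, $\pi^t(x')=\pi^s(x)$ holds $\Pi$-almost everywhere for each $Q\in\K$. Thus $\epsilon_{Q\D}(g\circ\pi^t)=\epsilon_\D(g\circ\pi^s)$, and every $\Delta_F$ vanishes. The matching lower bound follows from Theorem~\ref{thm:error}, since $\epsilon^s(\bF)$ is at least the source error of a function of $\pi^s$.

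On $\Sim$, the differences $F-G$ form a vector lattice that contains the constants and separates points. By the Stone--Weierstrass theorem they are uniformly dense in the continuous functions, and hence dense in $L^1$ of any finite Borel measure. This gives the value of $\rho$.

(b) Linear members of $\Cone$ have $\Delta_F=0$, and every linear function is a difference of two of them. So $\rho\le\ell$.

For the lower bound, write $Q(x,\cdot)=\kappa\zeta+(1-\kappa)Q'(x,\cdot)$. Sublinearity of $F$, followed by~\eqref{eq:jensen} for the pairs $(\mu^s_j,Q'\mu^s_j)$, gives
\[
d_F(\mu^t)\le(1-\kappa)\,d_F(Q'\mu^s)\le(1-\kappa)\,d_F(\mu^s).
\]
Let $a$ attain the maximum that defines $F(1,\dots,1)$. Then $F(\mu^s)-a\cdot\mu^s$ is a nonnegative measure of mass $d_F(\mu^s)\le\Delta_F/\kappa$. Choose $a'$ for $G$ in the same way. The triangle inequality and $\kappa\le1$ give $\ell\le\|\nu-(a-a')\cdot\mu^s\|\le B(F,G)/\kappa$.
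\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
Given $\theta$, put $F_y(v)=\max\{a\cdot v:(a,y)\in P_\theta\}$ for $y$ in the range of $h_\theta$. Then $F_{h_\theta}(\pi^t)\ge a_\theta\cdot\pi^t$, and $\int a_\theta\cdot\pi^t\,dm^t=\sum_j\mathbb{E}_{\mu^t_j}[a_\theta(x)_j]$. Lemma~\ref{lem:upper} yields
\[
\epsilon_{Q\D}(h_\theta)\le U(\bF,h_\theta)\le J(\theta)\qquad\text{for all }Q\in\K .
\]
Conversely, given a scorer $\bF$, attach the label $y$ to each vector that defines $F_y$. Let $\theta(x)$ select a labeled vector maximizing $a\cdot\pi^t(x)$. Then $J(\theta)\le U(\bF,h_\bF)$. With Theorem~\ref{thm:error}, this proves the first claim.

We use the following bound~\cite[Theorem 3.3]{mohri}. For a class of functions with values in an interval of length $b$, with probability at least $1-\eta'$, no expectation exceeds its sample mean by more than $2\Re_n+b\sqrt{\log(1/\eta')/(2n)}$. Apply it with $\eta'=\eta/4$ to the classes $\pm u_\theta$, where $b=L+1$, and $\pm v_\theta$, where $b=L$. Replacing $(\hat\pi,\hat c)$ by $(\pi^s,c)$ changes $\int u_\theta\,dm^s$ by at most $Le$. Hence $\sup_\Theta|\hat J-J|\le\omega$ with probability at least $1-\eta$, and the remaining claims follow.
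\end{proof}

\subsection{Proof of Equation~\eqref{eq:turnover}}\label{app:turnover}
\begin{proof}
Here $\nu=(1-p)P_0-pP_2=F(\mu^s)-G(\mu^s)$, with $F(v)=2v_1+v_2$ and $G(v)=2\max\{v_1,v_2\}$. Put $\tau=\frac12d_1(\mu^t_1,\mu^t_2)$, which is at most $p$ because $\K$ is nonempty. Then $\rho\le\Delta_G=2(p-\tau)$, the right side of~\eqref{eq:turnover}.

For the converse, let $\lambda=\min(\mu^t_1,\mu^t_2)$, which has mass $1-\tau$. With $\chi$ as in the proof of Theorem~\ref{thm:radius}, set
\[
\lambda^\pm=\Big(1-\frac{p-\tau}{1-\tau}(1\pm\chi)\Big)\lambda .
\]
Since $p\le\frac12$, we have $0\le\lambda^\pm\le\lambda$. Since $\int\chi\,d\lambda=0$, both measures have mass $1-p$. The $P_i$ are mutually singular, so there are kernels $Q^\pm$ that send $(1-p)P_0$ to $\lambda^\pm$ and $pP_j$ to $\mu^t_j-\lambda^\pm$ for $j=1,2$. They belong to $\K$, and $Q^\pm\nu=2\lambda^\pm-\mu^t_2$. Thus $\|Q^+\nu-Q^-\nu\|=4(p-\tau)$, and Theorem~\ref{thm:radius}(a) gives $\rho\ge2(p-\tau)$.
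\end{proof}

\end{document}
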